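# EXACT LOCAL MINIMIZERS AND CONJUGATE DECOMPOSITIONS FOR RANDOMLY PERTURBED DATA IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let \(B\) be an \(m\times n\) matrix and \(A\) a symmetric, possibly indefinite, matrix which is positive definite on the cone \(\{x\mid Bx\le0\}\). We show that an exact strict local minimizer of \(\frac12x^TAx+c^Tx\) subject to \(Bx\le b\) can be computed in quasi-polynomial time once Gaussian noise is added to \(b\) and \(c\). The algorithm is randomized and takes \(((m+n)\kappa/(\sigma\delta))^{O(\log(m+n))}\) real operations. Here \(\sigma\) is the noise level, \(\delta\) is the failure probability, and \(\kappa\) bounds the data, the norm of some feasible point and a coercivity constant. Nothing is assumed about the conditioning of the submatrices of \(B\). Without noise the problem is NP-hard. The same method computes an exact conjugate decomposition of a perturbed vector with respect to a nonsingular \(A\) and a perturbed polyhedral cone. For this the cone must be solid and pointed and \(A\) must be positive definite on it, and \(\kappa\) then also measures these properties and bounds \(\|A^{-1}\|\).

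---

Let \(A\) be a real symmetric \(n\times n\) matrix and \(K\) a closed convex cone in \(\mathbb R^n\). Han and Mangasarian [9] call \(a=x+y\) a conjugate decomposition of \(a\) if

\[
x\in K,\qquad y^TAx'\le0\ \ \forall x'\in K,\qquad x^TAy=0 .
\]

For positive definite \(A\) this is Moreau's decomposition [11], and convex programming computes it. Han and Mangasarian proved that it exists as soon as \(A\) is positive definite on \(K\), by minimizing \((x-a)^TA(x-a)\) over \(K\). Any local minimizer serves in their argument. For polyhedral \(K\), computing the decomposition is thus an instance of finding a local solution of an indefinite quadratic program, a problem raised in [13].

In the worst case this problem is hard. Finding a local minimizer over a polytope is NP-hard [1], and finding a Karush–Kuhn–Tucker point is CLS-complete [8]. Approximate points can be found in time polynomial in the reciprocal of the tolerance [18], but exact solution requires an exponentially small tolerance. On the other hand, all local minimizers are nondegenerate for almost all linear terms and right-hand sides [16]. Our purpose is to turn this generic statement into an algorithm, in the sense of smoothed analysis [14]. The closest published smoothed analyses treat linear programs [14,15], quasi-concave objectives of low rank [10], discrete local search [2,4], and convex or gradient dominated functions [5].

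The algorithm follows an approximate solution while the data move at random towards their true values. The obstacle is that, near a degenerate point, moving a constraint changes the objective value to first order. We overcome it by revealing the binary digits of each constraint only down to the scale of its current slack. The digits of the cost along its normal are revealed only down to the scale of its current multiplier. The proof adapts several known ideas: random-walk perturbation [6], the gradual reading of random digits [3], the near-monotonicity of the central path [17], and the use of ratios of slacks to detect active constraints [7].

Norms are Euclidean or spectral. Inequalities and quotients of vectors are componentwise. An *operation* is an arithmetic operation, comparison or square root on real numbers, or the drawing of a Gaussian or uniform number. Throughout, \(\kappa\ge1\) and \(\sigma,\delta\in(0,1]\) are given, and

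\[
P:=2(m+n)\kappa/(\sigma\delta).
\]

To treat polyhedra and cones together, fix an affine function \(\ell:\mathbb R^n\to\mathbb R\) and consider

\[
(Q)\qquad \min\ f(x):=\tfrac12x^TAx+c^Tx\quad\text{subject to}\quad s(x):=b-Bx+\ell(x)\gamma\ge0 ,
\]

where \(c\in\mathbb R^n\) and \(\gamma\in\mathbb R^m\) will be random. We shall take \(\ell=1\) for polyhedra and \(\ell\) linear for cones. A *nondegenerate local minimizer* is a Karush–Kuhn–Tucker point at which the active constraints have linearly independent gradients and positive multipliers, and \(A\) is positive definite on the common null space of these gradients. Such a point is a strict local minimizer.

Call \((Q)\) *\(\kappa\)-proper at \(x^\circ\)* if:

- \(\|c\|,\|\gamma\|\le\kappa\) and \(s(x^\circ)\ge1/\kappa\);
- every feasible \(x\) has \(\|x\|\le\kappa\) and \(\ell(x)\ge0\);
- every feasible \(x\) with \(f(x)\le f(x^\circ)+1/\kappa\) has \(\ell(x)\ge1/\kappa\).

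A *starting rule* assigns a point \(x^\circ\), measurably, to each pair \((c,\gamma)\). A pair is *\(\kappa\)-good* if, for every pair within distance \(1/\kappa\) of it, \((Q)\) is \(\kappa\)-proper at the assigned point. All our results rest on the following theorem.

**Theorem 1** Let \(\|A\|,\|\nabla\ell\|,|\ell(0)|\le1\) and \(\|B\|,\|b\|\le\kappa\), and fix a starting rule. Let \(c\) and \(\gamma\) be independent Gaussian vectors with arbitrary unknown means and with covariance matrices at least \(\sigma^2I\). There is a randomized algorithm which uses the starting rule once and \(P^{O(\log 2m)}\) further operations, and has the following property. The probability that \((c,\gamma)\) is \(\kappa\)-good and the algorithm fails to return a nondegenerate local minimizer of \((Q)\) is at most \(\delta\).

**Proof** We first study an experiment which starts from a fixed \(\kappa\)-proper program, modifies it at random, and solves the modified program. We then arrange for the modified program to be the given one.

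(Parameters) Let \(N\) be the least power of 2 above \(P^{C_2}\), and put

\[
L:=10(\lfloor\log_2m\rfloor+3),\qquad \eta_j:=P^{-C_1}N^{-j},\qquad \mu_j:=\eta_j^2 .
\]

The absolute constants \(C_1\) and then \(C_2\) are chosen large. We write \(X\lesssim Y\) for \(X\le P^CY\), where \(C\) may depend on \(C_1\) but not on \(C_2\) or on any index. Thus a factor \(N\) outweighs any factor hidden in \(\lesssim\). An event is *rare* if its probability is at most \(\delta/20\). Fewer than 20 errors of this size will be incurred.

(The experiment) Let \((f_0,s_0)\) be \(\kappa\)-proper at \(x^\circ\). A *step of size \(\eta\)* draws a standard Gaussian \(\xi\in\mathbb R^n\) and adds the function \(\eta\xi^Tx\) to every objective in use, at every level. A *call of level \(j\)*, where \(0\le j\le L\), receives an *outer* program \((f,s)\), a feasible point \(u\), and mesh vectors \(p,q\in\mathbb R^m\) whose entries are powers of 2. It executes five instructions.

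1. Find \(x\) and \(\lambda\) such that \(s(x)>0\) and
\[
\tfrac12\mu_j\le\lambda_is_i(x)\le2\mu_j\ \ \forall i,\qquad
\Big\|\nabla f(u)+2(x-u)-\sum_i\lambda_i\nabla s_i\Big\|\le\eta_j. \tag{1}
\]

2. The call is *admissible* if \(4\kappa p\le s(x)\) and \(q\le\lambda\). In that case let \(p_i'\) be the largest power of 2 not exceeding \(\min\{p_i,N^{-3}s_i(x)\}\), and draw \(\beta_i\) uniformly from \(\{0,p_i',\dots,p_i-p_i'\}\). Define \(q_i'\) and draw \(\theta_i\) in the same way from \(q_i\) and \(\lambda_i\). At level \(L\), draw \(\beta_i\) and \(\theta_i\) uniformly from \([0,p_i]\) and \([0,q_i]\) instead. If the call is not admissible, put \(p'=p\), \(q'=q\) and \(\beta=\theta=0\). The *inner* program is
\[
f':=f+\theta^Ts,\qquad s':=s-\ell\beta .
\]

3. Take a step of size \(\eta_j\), and put \(u_0:=x\).

4. If \(j<L\), then for \(t=1,\dots,N^2\) let \(u_t\) be the output of a call of level \(j+1\) which receives the inner program, the point \(u_{t-1}\) and the meshes \(p',q'\).

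   If \(j=L\), let \(J\) be the set of \(i\) for which \(s_i(x)\) is at most \(N^{-10}\) times the corresponding slack found in instruction 1 by the enclosing call of level \(L-10\). Look for a unit vector \(d\) with \(d^TAd\le0\) and \(d^T\nabla s_i'=0\) for \(i\in J\). If there is one, choose its sign so that \(d^T\nabla f'(x)\le0\), and put \(u_1:=x+N\eta_Ld\) provided this point is feasible for the inner program. In all other cases put \(u_1:=x\).

5. Take another step of size \(\eta_j\). Return whichever of \(u,u_0,u_1,\dots\) now has the least outer objective.

The experiment is one call of level 0 with the program \((f_0,s_0)\), the point \(x^\circ\) and all meshes equal to \(N^{-3}\). The steps taken during a call of level \(j\), including those of the calls inside it, have total variance at most \(2(L+1)\mu_j\) in each coordinate.

Independently of the experiment, choose a call of level \(L\) uniformly at random. This call and those enclosing it form the *path*. For the call of level \(j\) on the path, let \((f_j,s_j)\) and \(u^j\) be the program and point as received. Let \(x_j,\lambda_j\) be the result of its instruction 1, and put \(z_j:=s_j(x_j)\). The *final program* \((f_{L+1},s_{L+1})\) is the inner program of the last call on the path, just after instruction 3.

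We may realize the draws in instruction 2 along the path by reading successive binary digits of two independent uniform vectors \(\bar\beta,\bar\theta\in[0,N^{-3}]^m\). This does not change the law of the experiment.

(Feasibility) Every constraint function that occurs has the form \(s_0-\ell\beta\) with \(0\le\beta\le N^{-3}\), so it is at least \(1/(2\kappa)\) at \(x^\circ\). Also \(\ell\ge0\) on its feasible set. Otherwise some point strictly between \(x^\circ\) and a feasible point would have \(\ell=0\) and \(s_0>0\), and nearby points would contradict properness.

Hence every inner feasible set lies in the outer one, and on it the inner objective is at least the outer objective. All feasible points satisfy \(\|x\|\le\kappa\) and \(0\le\ell(x)\le2\kappa\). Instruction 2 therefore gives \(s'(x)\ge s(x)/2\), so each call does receive a feasible point.

(Displacement) Fix a call of level \(j\) and put \(h:=x-u\). Multiplying the vector in (1) by \(h\) and using \(s(u)\ge0\) gives

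\[
\nabla f(u)^Th+2\|h\|^2\le2m\mu_j+\eta_j\|h\| .
\]

Since also \(\theta^Ts(x)\le2m\mu_j\), we have, before instruction 3,

\[
f(x)\le f'(x)\le f(u)+5m\mu_j. \tag{2}
\]

Let \(f\) and \(F\) denote the outer objective at the start and at the end of the call. Define its *gain* as \(G:=f(u)-F(\text{output})\). The steps have mean zero, so \(\mathbb EF(u)=\mathbb Ef(u)\) and \(\mathbb EG\ge0\). Let \(G_1,G_2,\dots\) be the gains of the calls made in instruction 4. From (2),

\[
\mathbb EF(u_t)\le\mathbb Ef(u)+5m\mu_j-\sum_{\tau\le t}\mathbb EG_\tau, \tag{3}
\]

where the sum is empty at level \(L\).

Let \(g_j\) be the average of \(\mathbb EG\) over all calls of level \(j\). Taking \(t=N^2\) in (3) gives \(g_j\ge N^2g_{j+1}-5m\mu_j\), that is, \(g_{j+1}/\mu_{j+1}\le g_j/\mu_j+5m\). Boundedness gives \(g_0\lesssim1\). Hence \(g_j\lesssim\mu_j\) for all \(j\).

Given everything before the last step of the call, \(F(u)-F(u_t)\) is Gaussian with standard deviation \(\eta_j\|u-u_t\|\). Its mean absolute value is at least \(\sqrt{2/\pi}\) times this number. The identity \(\min\{X,Y\}=\frac12(X+Y)-\frac12|X-Y|\) and (3) now give, for each \(t\),

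\[
\eta_j\,\mathbb E\|u-u_t\|\le\sqrt{2\pi}\,(\mathbb EG+3m\mu_j).
\]

Average over the path and apply Markov's inequality. Outside a rare event, \(\|u^{j+1}-u^j\|\lesssim\eta_j\) for all \(j<L\), and

\[
\|x_j-u^j\|\lesssim\eta_j,\qquad \|x_k-x_j\|\lesssim\eta_j\ \ (j\le k\le L),\qquad \|u_1-x_L\|\lesssim\eta_L . \tag{4}
\]

Here \(u_1\) belongs to the last call on the path. For \(j<k\le L+1\), let \(\zeta_{jk}\) be the sum of the vectors \(\eta\xi\) of the steps taken between the programs \((f_j,s_j)\) and \((f_k,s_k)\). Outside further rare events,

\[
\|\zeta_{jk}\|\lesssim\eta_j,\qquad \ell(x_j)\ge1/\kappa . \tag{5}
\]

The first bound follows from the variance of the steps. For the second, use (2) along the path and the fact that every completed call returns a point no worse than its input. This gives

\[
f_j(x_j)\le f_0(x^\circ)+10m\mu_0+S_j ,
\]

where \(S_j\) is a sum of products of distinct steps with feasible points chosen before them. Thus \(\mathbb ES_j^2\le2(L+1)\kappa^2\mu_0\). Moreover \(f_0(x_j)\le f_j(x_j)+\kappa\|\zeta_{0j}\|\), with \(\zeta_{00}=0\). For large \(C_1\) it follows that \(f_0(x_j)\le f_0(x^\circ)+1/\kappa\) for all \(j\), outside a rare event. Properness then gives the second bound.

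Let \(\mathcal E\) be the event that (4) and (5) hold.

(Nesting) Let \(R_k(x,\lambda)\) be the gradient in \(x\) of \(f_k-\lambda^Ts_k\). On \(\mathcal E\), (1) and (4) give \(\|R_j(x_j,\lambda_j)\|\lesssim\eta_j\). For \(j<k\le L+1\), let \(\beta,\theta\) be the sums of the vectors drawn on the path at levels \(j,\dots,k-1\). Then

\[
s_k=s_j-\ell\beta,\qquad f_k=f_j+\theta^Ts_j+\zeta_{jk}^Tx-\chi\ell . \tag{6}
\]

Here \(\chi\) is the sum of the inner products of each \(\beta\)-draw with the later \(\theta\)-draws, so \(0\le\chi\le\theta^T\beta\). Consequently

\[
R_k(x,\lambda)=R_j(x,\lambda-\theta)+\zeta_{jk}+(\lambda^T\beta-\chi)\nabla\ell. \tag{7}
\]

The sums \(\beta,\theta\) do not exceed the meshes received at level \(j\). If that call is admissible, then on \(\mathcal E\) the vector \(\tilde\lambda:=\lambda_j+\theta\) satisfies

\[
\lambda_j\le\tilde\lambda\le2\lambda_j,\qquad \tfrac12z_j\le s_k(x_j)\le z_j,\qquad \|R_k(x_j,\tilde\lambda)\|\lesssim\eta_j. \tag{8}
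\]

We claim that on \(\mathcal E\) every call on the path is admissible and

\[
z_k\lesssim z_j,\qquad \lambda_k\lesssim\lambda_j\qquad(j\le k\le L). \tag{9}
\]

At level 0 we have \(z_0\lesssim1\). Multiplying the vector in (1) by \(x^\circ-x_0\) gives \(\lambda_0^Ts_0(x^\circ)\lesssim1\), so \(\lambda_0\lesssim1\). By (1), \(z_0\) and \(\lambda_0\) are then also \(\gtrsim1\), and the call is admissible.

Suppose that the calls of levels \(0,\dots,k-1\) are admissible. For \(j<k\) and \(h:=x_j-x_k\),

\[
(\tilde\lambda-\lambda_k)^T(s_k(x_j)-z_k)=h^TAh-h^T\big(R_k(x_j,\tilde\lambda)-R_k(x_k,\lambda_k)\big).
\]

By (4) and (8) the right side is \(\lesssim\mu_j\) in absolute value. Expanding the left side gives

\[
\tilde\lambda^Tz_k+\lambda_k^Ts_k(x_j)\lesssim\mu_j .
\]

All terms are nonnegative, so (1) and (8) yield (9), with a constant independent of \(j\) and \(k\). In particular \(z_k\ge\mu_k/(2\lambda_k)\gtrsim N^{-2}z_{k-1}\), and likewise \(\lambda_k\gtrsim N^{-2}\lambda_{k-1}\). The meshes received at level \(k\) are at most \(N^{-3}z_{k-1}\) and \(N^{-3}\lambda_{k-1}\), so that call is admissible. This proves the claim.

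By (9) and the rule for the meshes, those received at level \(j\) satisfy

\[
p\gtrsim N^{-3}z_j,\qquad q\gtrsim N^{-3}\lambda_j. \tag{10}
\]

(Identification) Apply (8) with \(j=L\) and \(k=L+1\). Write \(\lambda_*\) for the resulting \(\tilde\lambda\), and put \(z_*:=s_{L+1}(x_L)\). For \(j=0,10,\dots,L-10\) define

\[
J_j:=\{i\mid z_{j+10,i}\le N^{-10}z_{j,i}\},
\]
\[
I_j:=\{i\mid z_{*,i}\le N^{-4}z_{j,i}\ \text{ and }\ \lambda_{*,i}\le N^{-4}\lambda_{j,i}\}.
\]

The set \(J_j\) is an estimate of the active set, and \(I_j\) consists of the constraints that remain ambiguous. By (1), \(i\notin J_j\) implies \(\lambda_{j+10,i}\le4N^{-10}\lambda_{j,i}\). Hence, on \(\mathcal E\),

\[
z_{*,i}\lesssim N^{-10}z_{j,i}\ \ (i\in J_j),\qquad \lambda_{*,i}\lesssim N^{-10}\lambda_{j,i}\ \ (i\notin J_j). \tag{11}
\]

If \(i\) lies in exactly one of \(J_{j-10}\) and \(J_j\), then (9) and (11) put it in \(I_{j-10}\). Thus

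\[
J_j\,\triangle\,J_{j-10}\subseteq I_{j-10}. \tag{12}
\]

Let \(k_j:=\lfloor m/2^{j/10}\rfloor\). We shall show that, on \(\mathcal E\) and outside a rare event, \(|I_j|\le k_j\) for all these \(j\). This is trivial for \(j=0\), so fix \(j\ge10\).

Let \(\mathcal F_j\) consist of the choice of the path and the history up to the end of instruction 1 of its call of level \(j\). Given \(\mathcal F_j\), the unread parts \(\beta,\theta\) of \(\bar\beta,\bar\theta\) are uniform on \(\prod[0,p_i]\) and \(\prod[0,q_i]\). The vector \(\zeta:=\zeta_{j,L+1}\) is an isotropic Gaussian with variance at least \(\mu_j\), and the three vectors are independent. Put

\[
\omega:=\big(0,\ -\ell(x_j)\beta/z_j,\ \theta/\lambda_j,\ \zeta/\eta_j\big)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m\times\mathbb R^n .
\]

The bounds (10) and \(\ell(x_j)\ge1/\kappa\) are determined by \(\mathcal F_j\). When they hold, the coordinates of \(\omega\) outside the first block are conditionally independent and have densities \(\lesssim N^3\).

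Define an injective affine map by

\[
w(x,\lambda):=\Big(\frac{x-x_j}{\eta_j},\ \frac{s_{L+1}(x)}{z_j},\ \frac{\lambda}{\lambda_j},\ \frac{R_{L+1}(x,\lambda)}{\eta_j}\Big).
\]

Define \(w^\circ\) in the same way with \(s_j,R_j\) in place of \(s_{L+1},R_{L+1}\). Their images \(\Lambda\) and \(\Lambda^\circ\) have dimension \(n+m\), and \(\Lambda^\circ\) is determined by \(\mathcal F_j\). On \(\mathcal E\) all digits are eventually read, so (6), (7) and admissibility give

\[
\|w(x,\lambda)-w^\circ(x,\lambda-\theta)-\omega\|\lesssim\eta_j\,(1+\|w(x,\lambda)\|). \tag{13}
\]

Indeed, the only nonzero blocks of this difference are \(-(\ell(x)-\ell(x_j))\beta/z_j\) and \((\lambda^T\beta-\chi)\nabla\ell/\eta_j\), and we have \(\beta\le z_j\), \(\beta_i\lambda_{j,i}\le2\mu_j\) and \(\chi\le2m\mu_j\). Note that \(\eta_j\le N^{-10}\).

For \(J,I\subseteq\{1,\dots,m\}\), let \(H_J\) be the coordinate subspace in which the second block vanishes on \(J\), the third vanishes off \(J\), and the fourth vanishes entirely. Let \(H_{J,I}\) be its subspace in which both middle blocks vanish on \(I\). Their dimensions are \(n+m\) and \(n+m-|I|\). By (4), (8), (9) and (11), the point \(\hat w:=w(x_L,\lambda_*)\) satisfies

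\[
\|\hat w\|\lesssim1,\qquad \operatorname{dist}(\hat w,H_{J_j})\lesssim N^{-10}. \tag{14}
\]

Suppose that \(\mathcal E\) holds, that \(|I_{j-10}|\le k_{j-10}\), and that \(|I_j|\ge k:=k_j+1\). By (12)–(14), there are a set \(I\) of size \(k\) and a set \(J\) differing from \(J_{j-10}\) in fewer than \(2k\) elements such that

\[
\operatorname{dist}(\omega,\ H_{J,I}-\Lambda^\circ)\lesssim N^{-4}. \tag{15}
\]

The set \(J_{j-10}\) is determined by \(\mathcal F_j\). So the pair \((J,I)\) belongs to a list of at most \((m+1)^{3k}\) pairs, also determined by \(\mathcal F_j\).

For a fixed pair, the affine subspace in (15) has codimension at least \(k\), and its normals vanish in the first block. Take \(k\) orthonormal normals as the rows of a matrix. By the Cauchy–Binet formula, some \(k\times k\) minor has absolute value at least \((2m+n)^{-k/2}\). Conditioning on the coordinates of \(\omega\) outside this minor shows that (15) has conditional probability at most \((P^CN^3N^{-4})^k\).

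Summing over the list gives a probability \(\lesssim1/N\), and so does a further summation over \(j\). This proves the assertion about \(|I_j|\).

(Exactness) Take \(j=L-10\). Since \(k_{j-10}=k_j=0\), we have \(I_j=\emptyset\) and \(J_j=J_{j-10}\). So the set \(J:=J_{j-10}\), which is determined by \(\mathcal F_j\), is the set used by the last call on the path.

Suppose that the least angle between \(H_J\) and the direction space of \(\Lambda^\circ\) has sine below \(N^{-4}\). The orthogonal projection of \(H_J\) into the normal space of \(\Lambda^\circ\) is a map between spaces of equal dimension. It has a singular value below \(N^{-4}\), and hence so does its adjoint. Thus there is a unit normal \(\nu\) of \(\Lambda^\circ\), determined by \(\mathcal F_j\), whose projection on \(H_J\) has norm below \(N^{-4}\).

On the event under consideration, (13) and (14) then confine \(\nu^T\omega\) to an interval of length \(\lesssim N^{-4}\) determined by \(\mathcal F_j\). Some coordinate of \(\nu\) outside the first block is \(\gtrsim1\) in absolute value, so this has probability \(\lesssim1/N\). We discard this rare event.

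The computation that gave (13) also shows that corresponding direction vectors \(v\) of \(\Lambda\) and \(v^\circ\) of \(\Lambda^\circ\) satisfy \(\|v-v^\circ\|\lesssim\eta_j\|v\|\). Therefore

\[
\operatorname{dist}(v,H_J)\ge\tfrac12N^{-4}\|v\|\quad\text{for every direction vector } v \text{ of }\Lambda. \tag{16}
\]

The dimensions are complementary, so \(\Lambda\) meets \(H_J\) in exactly one point \(w(\bar x,\bar\lambda)\). Equivalently, the linear system

\[
R_{L+1}(x,\lambda)=0,\qquad s_{L+1,i}(x)=0\ \ (i\in J),\qquad \lambda_i=0\ \ (i\notin J) \tag{17}
\]

has the unique solution \((\bar x,\bar\lambda)\). In particular the gradients of the constraints in \(J\) are linearly independent. By (14) and (16), \(\|w(\bar x,\bar\lambda)-\hat w\|\lesssim N^{-6}\).

Since \(I_j=\emptyset\), (11) implies

\[
\lambda_{*,i}>N^{-4}\lambda_{j,i}\ \ (i\in J),\qquad z_{*,i}>N^{-4}z_{j,i}\ \ (i\notin J). \tag{18}
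\]

Hence \(\bar\lambda\) is positive on \(J\), and \(s_{L+1}(\bar x)\) is positive off \(J\).

Finally, suppose that \(A\) is not positive definite on the null space of the active gradients. Then instruction 4 of the last call finds a vector \(d\). Moving \(x_L\) by \(N\eta_Ld\) changes \(\hat w\) by a vector \(v\) with

\[
\operatorname{dist}(v,H_J)=N\eta_L\|Ad\|/\eta_j\le N^{-9}.
\]

By (16), \(\|v\|\le2N^{-5}\), and by (18) the new point is feasible. So \(\|u_1-x_L\|=N\eta_L\), contrary to (4). Thus \(\bar x\) is a nondegenerate local minimizer of the final program.

(Cost) For instruction 1, apply the damped Newton method, started at \(x^\circ\), to the self-concordant function

\[
\mu_j^{-1}\big(\nabla f(u)^T(x-u)+\|x-u\|^2\big)-\sum_i\log s_i(x).
\]

A damped step with Newton decrement \(\Delta\) stays in the domain and lowers such a function by at least \(\Delta-\log(1+\Delta)\) [12]. When \(\Delta\le\frac12\) and \(h\) is the Newton direction, the numbers

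\[
\lambda_i:=\frac{\mu_j}{s_i(x)}\Big(1-\frac{h^T\nabla s_i}{s_i(x)}\Big)
\]

satisfy (1).

By Kolmogorov's inequality, all partial sums of the Gaussian steps have norm at most 1 outside a rare event. Each call then needs \(\lesssim1/\mu_L\) Newton iterations. There are at most \(2N^{2L}\) calls, so the work is \(P^{O(\log2m)}\). We stop any run that exceeds this bound.

(Simulation) Now let \((f,s)\) be the given program, with data \((c,\gamma)\). The algorithm draws the path, the vectors \(\bar\beta,\bar\theta\) and all Gaussian steps in advance. The number and sizes of the steps do not depend on the data, so \(Z:=\zeta_{0,L+1}\) is known. Put

\[
s_0:=s+\ell\bar\beta,\qquad f_0:=f-\bar\theta^Ts_0-Z^Tx .
\]

Up to an additive constant this is \((Q)\) with data

\[
\gamma_0=\gamma+\bar\beta,\qquad c_0=c+B^T\bar\theta-(\gamma_0^T\bar\theta)\nabla\ell-Z .
\]

If \((c,\gamma)\) is \(\kappa\)-good then, outside a rare event, this program is \(\kappa\)-proper at the point which the starting rule assigns to it.

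The algorithm runs the experiment from this program and point, with one change. Each call on the path adds \((\beta^T\theta^+)\nabla\ell\) to the vector of its step in instruction 3. Here \(\beta\) is its own draw and \(\theta^+\) is the part of \(\bar\theta\) still unread. If the last call on the path is admissible, all digits are read and these additions cancel the term \(-\chi\ell\) in (6). The final program is then the given one, up to a constant. The algorithm solves (17), checks that the solution is a nondegenerate local minimizer of the given program, and returns it.

It remains to compare this run with the experiment. Translating a Gaussian with covariance at least \(\sigma^2I\) by \(v\) changes its law by at most \(\|v\|/\sigma\) in total variation. Apply this first to \(\gamma_0\) and then to \(c_0\) given \(\gamma_0\). Only the case \(\|\gamma_0\|\le\kappa\) matters. At a cost of at most

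\[
\mathbb E\big(\|\bar\beta\|+2\kappa\|\bar\theta\|+\|Z\|\big)/\sigma
\]

in probability, we may therefore suppose that \((c_0,\gamma_0)\) is independent of all the draws of the algorithm.

Next, the addition at level \(j\) has norm at most \(2m\mu_j\), and it is determined by variables independent of the step it modifies. Removing the additions one at a time costs at most \(\sum_j2m\eta_j\). Both costs are below \(\delta/20\) for large \(C_1\) and \(C_2\). What remains, given \((c_0,\gamma_0)\), is exactly the experiment analyzed above. \(\Box\)

Taking \(\ell=1\) gives our result on quadratic programs. By compactness, \(A\) is positive definite on the cone \(\{x\mid Bx\le0\}\) if and only if, for some \(\kappa\),

\[
x^TAx+\kappa\|(Bx)_+\|^2\ge\|x\|^2/\kappa\qquad\forall x\in\mathbb R^n. \tag{19}
\]

In the remaining proofs "polynomial" means at most \(P^{O(1)}\).

**Theorem 2** Let \(\|A\|\le1\) and \(\|B\|\le\kappa\), and let (19) hold. Let \(b\) and \(c\) be obtained from arbitrary vectors of norm at most \(\kappa\) by adding independent centered Gaussian noise of variance \(\sigma^2\) to each entry. There is a randomized algorithm using \(P^{O(\log(m+n))}\) operations with the following property. The probability that

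\[
\min\{\tfrac12x^TAx+c^Tx\mid Bx\le b\}
\]

has a feasible point of norm at most \(\kappa\) and the algorithm fails to return a nondegenerate local minimizer is at most \(\delta\).

**Proof** Let

\[
v(b):=\max_{\|x\|\le\kappa}\min_i(b-Bx)_i,\qquad \varepsilon:=\delta\sigma/(4\sqrt m).
\]

Adding \(t\) to every entry of \(b\) adds \(t\) to \(v(b)\). Hence \(0\le v(b)<\varepsilon\) has probability at most \(\delta/4\). As starting rule, compute a maximizer to accuracy \(\varepsilon/4\), which the subgradient method does in polynomially many operations.

Append the constraints \(\pm x_i\le M\), with \(M\) polynomial, and add noise of variance \(\sigma^2\) to their right-hand sides. With probability at least \(1-\delta/4\), the vector of all the noise has norm at most \(4P\). Write the enlarged program as \((Q)\), with \(\ell=1\) and with \(\gamma\) equal to its whole right-hand side. If \(v(b)\ge\varepsilon\) and \(M\) is large, its data are \(\kappa'\)-good for a polynomial \(\kappa'\). Apply Theorem 1 with \(\kappa'\) and \(\delta/2\).

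Let \(x\) be the point returned, and let \(x'\) be a feasible point with \(\|x'\|\le\kappa\). Then \((Ax+c)^T(x'-x)\ge0\), so (19) gives

\[
\|x\|^2/\kappa\le\kappa\|x\|+\|c\|(\kappa+\|x\|)+\kappa\|b\|^2 .
\]

This bounds \(\|x\|\) by a polynomial independent of \(M\). For large \(M\) the appended constraints are inactive, and \(x\) is a nondegenerate local minimizer of the original program. \(\Box\)

A cone has no right-hand side to perturb, so we perturb its normals and take \(\ell\) linear. Given a unit vector \(e\), the following conditions say quantitatively that \(K=\{x\mid Bx\le0\}\) is solid and pointed and that \(A\) is positive definite on it:

\[
Be\le-1/\kappa,\qquad e^Tx\ge\|x\|/\kappa\ \text{ and }\ x^TAx\ge\|x\|^2/\kappa\quad\forall x\in K. \tag{20}
\]

**Theorem 3** Let \(\|A\|\le1\) and \(\|A^{-1}\|\le\kappa\), and fix a unit vector \(e\). Let \(B\) and \(a\) be obtained from an arbitrary matrix and vector of norm at most \(\kappa\) by adding independent centered Gaussian noise of variance \(\sigma^2\) to each entry. There is a randomized algorithm which is given \(A,B,a,e\), uses \(P^{O(\log2m)}\) operations, and has the following property. The probability that (20) holds and the algorithm fails to return an exact conjugate decomposition of \(a\) with respect to \(A\) and \(K=\{x\mid Bx\le0\}\) is at most \(\delta\).

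**Proof** The vector \(c:=-Aa\) has covariance at least \((\sigma/\kappa)^2I\). With probability at least \(1-\delta/8\), both \(\|B\|\) and \(\|c\|\) are polynomial. Assume (20), and put

\[
v:=\min\{c^Tx\mid x\in K,\ e^Tx=1\},\qquad \varepsilon:=\delta\sigma/(8\kappa).
\]

Adding \(te\) to \(c\) adds \(t\) to \(v\), so \(|v|<\varepsilon\) has probability at most \(\delta/8\). Otherwise the sign of \(v\) is found in polynomially many operations by solving this linear program approximately. If \(v>0\), then \(a=0+a\) is a conjugate decomposition.

Suppose that \(v\le-\varepsilon\). Condition on \(B(I-ee^T)\), and put \(\ell(x):=e^Tx\) and \(\gamma:=-Be\). Then \(\gamma\) is Gaussian with covariance \(\sigma^2I\), and

\[
-Bx=-B(I-ee^T)x+\ell(x)\gamma .
\]

Append the constraint \(M-\ell(x)+\ell(x)\gamma_{m+1}\ge0\), where \(M\) is a large polynomial and \(\gamma_{m+1}\) is a centered Gaussian with standard deviation \(\delta/32\). With probability at least \(1-\delta/8\) we have \(|\gamma_{m+1}|\le\frac14\).

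We check that the data are good. Changing \(\gamma\) by at most \(\rho\) gives a cone \(K'\) such that \(x+\rho\kappa|e^Tx|e\in K\) for all \(x\in K'\). If \(\rho\le1/(2\kappa)\), the same holds with the cones exchanged and \(\kappa\) doubled. So, for all data within a sufficiently small inverse polynomial distance, (20) holds with \(2\kappa\) and the value \(v\) is at most \(-\varepsilon/2\).

For such data the starting rule solves the linear program approximately and moves the solution slightly towards \(e\). This gives a point \(x'\) with \(e^Tx'=1\), \(c^Tx'\le-\varepsilon/4\) and inverse polynomial slacks. Put \(t:=\varepsilon/(16\kappa^2)\) and \(x^\circ:=tx'\). Then \(f(x^\circ)\le-t\varepsilon/8\). Any feasible \(x\) with \(f(x)\le-t\varepsilon/16\) has \(\|c\|\|x\|\ge t\varepsilon/16\), so \(\ell(x)\ge\|x\|/(2\kappa)\) is at least an inverse polynomial. The data are therefore \(\kappa'\)-good for a polynomial \(\kappa'\).

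Apply Theorem 1 with \(\kappa'\), noise level \(\min\{\sigma/\kappa,\delta/32\}\) and failure probability \(\delta/2\). At the point \(x\) returned, the direction \(-x\) is feasible, so \(x^TAx+c^Tx\le0\) and \(\|x\|\le\kappa\|c\|\). The appended constraint is therefore inactive, and \(x\) is a local minimizer of \(f\) on \(K\). As in [9], the first-order conditions say that \(a=x+(a-x)\) is a conjugate decomposition. \(\Box\)

For polytopes the recession cone is \(\{0\}\), and Theorem 2 needs no assumption on \(A\) beyond its scaling.

**Corollary 4** Let \(A\) be any symmetric matrix with \(\|A\|\le1\). Suppose that \(\|B\|\le\kappa\) and that \(\|x\|\le\kappa\|(Bx)_+\|\) for all \(x\). Let \(b\) and \(c\) be perturbed as in Theorem 2. Then, except with probability \(\delta\), a nondegenerate local minimizer is found in \(P^{O(\log(m+n))}\) operations whenever the program is feasible.

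**Proof** Condition (19) holds with \(2\kappa^2\). Every feasible point has norm at most \(\kappa\|b\|\), which is polynomial with probability at least \(1-\delta/2\). Apply Theorem 2 with a polynomial in place of \(\kappa\) and with \(\delta/2\). \(\Box\)

The condition \(\|x\|\le\kappa\|(Bx)_+\|\) holds whenever the constraints include upper and lower bounds on the variables, whatever the other constraints may be. By conditioning, Theorem 2 and Corollary 4 also apply when \(A\) and \(B\) are perturbed independently of \(b\) and \(c\), as in [14], on the event that they satisfy the hypotheses. When \(\kappa\), \(1/\sigma\) and \(1/\delta\) are polynomial in \(m+n\), the work is \((m+n)^{O(\log(m+n))}\). The logarithm in the exponent is the number of times the bound on the set of ambiguous constraints is halved. We do not obtain a polynomial bound, and the proof does not cover nonlinear constraints or nonpolyhedral cones.
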